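# Discriminative Dimensionality Reduction Without the Curse of Dimensionality: Covering the Fisher Geometry of a Classifier by a Dimension-Free Number of Prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative visualizations such as DeepView compare two inputs by how much the prediction of a classifier must change along a path between them. This Fisher metric distinguishes the connected components of the decision regions, which can be exponentially numerous in the input dimension. We prove that a dimension-free number of points nevertheless represents it. For every $K$-class network with Lipschitz constant $L$ and Gaussian data, $\exp(\tilde O(K^2L^2/\varepsilon^2))$ prototypes reconstruct the data up to mean Fisher distance $\varepsilon$, whatever the input dimension, width and depth. The exponent is optimal up to its logarithmic factor. If only a $p$-th moment of the gradient is bounded, a dimension-free bound holds for $p>K-1$ and fails for $p<K-1$. We also prove a many-fiber counterpart of Gromov's Gaussian waist theorem: every continuous map $\mathbb R^n\to\mathbb R^k$ is constant on each of $\exp(O_k(\varepsilon^{-2k}))$ connected sets whose union is within mean distance $\varepsilon$ of a Gaussian point.

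## 1 Introduction

A scatter plot of a deep classifier shows a few hundred inputs from a space with thousands of dimensions. In the Euclidean metric such a sample is isolated, since Gaussian data have close neighbors only when the sample size is exponential in the dimension. Discriminative dimensionality reduction (DiDi) is meant to remove this obstacle by measuring only those changes of an input to which the classifier reacts. DeepView, due to Schulz, Hinder and Hammer [1], implements this idea for deep networks. On CIFAR-10, the neighbors in their plot reproduce the label of the network in 96.3% of the cases, against 18.3% with the Euclidean metric.

The metric of [1] does more than compare predictions. It is a shortest-path metric, so that inputs with equal predictions stay apart when decision boundaries separate them. This makes the plot informative about the shape of the decision regions, but it could also bring back the curse of dimensionality. The basic question is therefore whether the number of points needed to represent this geometry depends on the input dimension.

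We answer this question for the unregularized metric.

(i) For Lipschitz classifiers, the number of points is independent of the input dimension. We determine its logarithm up to a logarithmic factor, jointly in the accuracy and the number of classes, and up to a constant for two classes (Theorem 1).

(ii) If the gradient is bounded only on average, the answer changes at the moment of order $K-1$ (Theorem 2). Bounded mean Fisher information suffices for two classes, but not for four or more.

(iii) With continuity as the only assumption, a small Euclidean perturbation moves a typical input onto one of a dimension-free number of connected sets of exactly constant prediction (Theorem 3).

## 2 Related Work

The Fisher metric on the data space goes back to Kaski, Sinkkonen and Peltonen [2]. Its straight-line approximation is studied in [3] and its use for visualization in [4, 1]. The evidence in these works is experimental, and we are not aware of an earlier dimension-free covering bound for this metric.

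The closest mathematical result is Gromov's waist theorem [5, 6]. For a continuous map from Gaussian space to $\mathbb R^k$, it provides one fiber within mean distance $\sqrt k$ of the data. Lui et al. [7] use a waist inequality to derive limitations of dimensionality reduction. Karasev [8] finds one large connected component in a discrete setting, with constants depending on the dimension. Funano [9] shows that Lipschitz maps into trees and doubling spaces concentrate near one point. These results concern a single fiber or point. We need an error that tends to zero as points are added, uniformly in the dimension. Typical fibers can be tiny, as Alpert and Guth [10] show with maps into trees, and our first lower bound also uses trees.

Our proofs use two further ideas from the literature. Lemma 3 is a variant of Gromov's overlap theorem [11]. Lemma 5 is a version for continuous maps of the second selection lemma [12], an extension brought up in [13]. We prove both in the form needed here and do not optimize their constants.

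## 3 How many points does a view of a classifier need?

If inputs are compared only by their predicted probabilities, a grid on the probability simplex solves the problem. For the path metric there are three difficulties.

(i) One grid cell can correspond to arbitrarily many mutually distant regions.

(ii) The metric has no bounded doubling constant. Already for two classes it can contain stars with arbitrarily many legs of equal length.

(iii) The waist theorem yields a heavy fiber, but gives no control over its position. It cannot simply be applied again to the data not yet covered, since these are no longer Gaussian.

### 3.1 Proposed Covering Scheme

We construct the prototypes in the following steps, where $k=K-1$.

1. Replace the classifier by a continuous map to $\mathbb R^{2k+1}$ whose fibers have tiny Fisher diameter.
2. Apply the waist theorem to small Gaussian clouds located in the uncovered part of the data. Two points of one cloud then nearly coincide in the Fisher metric, with a probability that is *polynomial* in the precision.
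3. Chain such near-coincidences until the two ends are independent. Negatively correlated noise in the last step gives exact independence after a dimension-free number of steps.
4. Conclude that the uncovered part contains the center of a small, heavy Fisher ball. Add this center to the prototypes and repeat.

## 4 Dimensionality reduction

Let $f$ map $\mathbb R^D$ to the simplex of probability vectors on $K=k+1\ge2$ classes. We regard this simplex as a subset of $\mathbb R^k$ when convenient. Put $h=(2\sqrt{f_1},\dots,2\sqrt{f_K})$.

**Definition 1.** The *Fisher metric* of $f$ is the pseudometric
$$d(x,y)=\inf_\gamma\ \operatorname{length}(h\circ\gamma),$$
where $\gamma$ ranges over the continuous paths from $x$ to $y$. The classifier is *regular* if $h$ is locally Lipschitz and every connected component of every level set of $f$ is path connected.

The matrix $\nabla h^\top\nabla h$ is the Fisher information matrix of $f$ with respect to the input. For smooth classifiers, $d$ is $\sqrt8$ times the DiDi metric with mixture $\lambda=0$ [1, Theorem 1].

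Networks composed of affine maps, ReLU, sigmoid, tanh and max-pooling, with a softmax output, are regular. Indeed, they are definable in the real exponential field, which is o-minimal, and connected components of definable sets are path connected [14].

We model the data as $X=g(G)$, where $G$ is standard Gaussian in some $\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^D$ is locally Lipschitz. This includes Gaussian data, the uniform distribution on a cube, and the outputs of generator networks. Neither $n$ nor $D$ is restricted. The sensitivity of the classifier is measured by
$$L=\operatorname{Lip}(h\circ g)\qquad\text{or}\qquad L_p=\big(\mathbb E\,\|\nabla(h\circ g)(G)\|_F^p\big)^{1/p}.$$

A picture with $N$ positions consists of a map $\pi$ from inputs to positions and a map $\pi^{-1}$ back. The best achievable mean of $d(X,\pi^{-1}(\pi(X)))$ is the following quantity.

**Definition 2.** The *reconstruction error* with $N$ prototypes is
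$$e_N=\inf_{P\subset\mathbb R^D,\ 1\le|P|\le N}\mathbb E\,d(X,P).$$

### 4.1 Discriminative dimensionality reduction

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $k,N\ge1$.*

*(a) For every regular classifier and every $g$,*
$$e_N\le C\,L\,k\,\sqrt{\frac{\log(2+k^{-1}\log N)}{k+\log N}}.$$

*(b) For every $L>0$, some regular classifier with $g=\mathrm{id}$ and $\operatorname{Lip}(h)\le L$ has*
$$e_N\ge \frac{c\,L\,k}{\sqrt{k+\log N}}.$$

*(c) For two classes, (a) improves to $e_N\le CL/\sqrt{1+\log N}$.*

*Proof.* Parts (a) and (c) are proved in the appendix, and part (b) in Section 5.2. ∎

The proof of (a) applies equally to any $L$-Lipschitz map from Gaussian space to a metric space of covering dimension at most $k$. In this sense, topological dimension alone controls metric entropy under the Gaussian measure.

Methods such as UMAP start from the neighborhood graph of a sample. The theorem shows that these neighborhoods become local at a dimension-free sample size.

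**Corollary 1.** *Among $M$ independent data points, the expected fraction having fewer than $\kappa$ others within Fisher distance $2s$ is at most $e_N/s+\kappa N/M$, for all $s>0$ and $N\ge1$.*

*Proof.* Fix $P$ with $|P|\le N$. Assign each point within distance $s$ of $P$ to a nearest prototype. The expected fraction of unassigned points is at most $\mathbb E\,d(X,P)/s$. Groups with at most $\kappa$ members contain at most $\kappa N$ points in total. Every other assigned point has $\kappa$ neighbors within distance $2s$. ∎

Take $N=\lceil\sqrt M\rceil$. For fixed $K,L,\kappa,s$, the bound tends to zero as $M\to\infty$, uniformly over all dimensions and networks.

The Lipschitz constant of a network can be much larger than its typical gradient. How far the assumption can be relaxed depends on the number of classes.

**Theorem 2.** *(a) If $p>k$, then for every regular classifier, every $g$ and every $N\ge3$,*
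$$e_N\le C(k,p)\,L_p\sqrt{\frac{\log\log N}{\log N}}.$$

*(b) If $1\le p<k$, then for every $D\ge8k$ some regular classifier on $\mathbb R^D$ with $g=\mathrm{id}$ has $L_p\le C(k,p)$ and*
$$e_N\ge\frac1{16\sqrt k}\qquad\text{for all }N\le \tfrac14e^{D/8}.$$

*Proof.* Part (a) is proved in the appendix, and part (b) in Section 5.3. ∎

For $g=\mathrm{id}$, the number $L_2^2$ is the mean trace of the Fisher information matrix. The case $p=2$ thus gives the statement about two and four classes in the introduction.

### 4.2 Connected fibers for inverse dimensionality reduction

If the input may first be perturbed slightly, no bound on the gradient is needed. We write $\operatorname{dist}$ for Euclidean distance.

**Theorem 3.** *Let $\varphi:\mathbb R^n\to\mathbb R^k$ be continuous and $0<\varepsilon\le1$. There are $N\le\exp(C(k)\,\varepsilon^{-2k})$ compact connected sets $C_1,\dots,C_N$, on each of which $\varphi$ is constant, such that*
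$$\mathbb E\operatorname{dist}(G,\,C_1\cup\dots\cup C_N)\le\varepsilon.$$

*Proof.* See the appendix. ∎

The perturbation has mean norm at most $\varepsilon$, whereas $|G|\approx\sqrt n$. If $\varphi$ is a regular classifier, each $C_i$ has Fisher diameter zero, so the perturbed input is reconstructed without error. If $\varphi$ is a continuous projection to the plane, the theorem quantifies its failure to be invertible: almost all of the data can be moved exactly onto $N$ positions of the plot by small perturbations.

By Theorem 1(b), the bound on $\log N$ cannot be lower than $c\,k^2/\varepsilon^2-k$. The exponent of $\varepsilon$ is therefore optimal for $k=1$.

## 5 Examples

In this section we construct the classifiers for the lower bounds and examine the straight-line approximation. The data are standard Gaussian throughout.

### 5.1 Turning Maps into Classifiers

Folding a space along a hyperplane preserves the length of every continuous path, in any norm invariant under the reflection. To see this, refine a partition of the path until consecutive points lie in a common closed half-space.

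Let $\varphi:\mathbb R^D\to\mathbb R^k$ be locally Lipschitz and semialgebraic. With $a=1/(2\sqrt k)$, define
$$y_j=a+\operatorname{dist}(\varphi_j,2a\mathbb Z),\qquad h=\big(y_1,\dots,y_k,\sqrt{4-|y|^2}\big),\qquad f_j=h_j^2/4.$$
On bounded sets, $y$ arises from $\varphi$ by finitely many folds. Since $|y|\le1$, we obtain
$$\operatorname{length}(h\circ\gamma)\ge\operatorname{length}(\varphi\circ\gamma),\qquad |h(x)-h(x')|\le\tfrac2{\sqrt3}|\varphi(x)-\varphi(x')|.$$
On a level set of $f$, the map $\varphi$ takes values in a discrete set. The components of this level set are therefore components of semialgebraic sets, and $f$ is regular.

### 5.2 Many Small Regions: Proof of Theorem 1(b)

Take $k$ blocks of $m=\lceil16(4N)^{4/k}\rceil$ coordinates each. The *leader* of a block is the index of its largest coordinate, with ties broken arbitrarily. Its *gap* is the difference between its two largest coordinates. Let $\varphi_j$ be $L/2$ times the gap of block $j$. The gap is $\sqrt2$-Lipschitz, so $\operatorname{Lip}(h)\le L$.

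Let $\Phi$ be the normal distribution function and $Z$ the maximum of a block. By Jensen's inequality and $\mathbb EZ\le\sqrt{2\log m}$,
$$\mathbb P(\text{gap}\ge s)=m\int\Phi'(x+s)\Phi(x)^{m-1}dx=\mathbb E\,e^{-sZ-s^2/2}\ge e^{-s\sqrt{2\log m}-s^2/2}.$$
This is at least $15/16$ for $s=1/(32\sqrt{\log m})$. By Markov's inequality, with probability at least $3/4$ at most $k/4$ blocks have a gap below $s$.

The probability that $X$ shares its leader with a fixed prototype in at least $k/4$ blocks is at most $2^km^{-k/4}\le1/(4N)$. Hence, with probability at least $1/2$, for each of $N$ given prototypes there are at least $k/2$ blocks in which $X$ has a different leader and a gap of at least $s$.

Each of these gaps vanishes somewhere on any path from $X$ to that prototype. The image of the path under $\varphi$ thus has $\ell_1$-length at least $kLs/4$ and Euclidean length at least $\sqrt kLs/4$. Therefore $e_N\ge\sqrt kLs/8$. The claim follows from $\log m\le C(k+\log N)/k$. ∎

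### 5.3 Thin Barriers: Proof of Theorem 2(b)

Let $a_1\le\dots\le a_D$ be the sorted absolute values of the coordinates of $x$. For small $r>0$, put
$$\varphi_j=\frac{a_j}{D\max(a_k,r)}\quad(j<k),\qquad \varphi_k=\min\Big(\frac{a_k}{2r},1\Big).$$
A union bound gives $\mathbb P(a_k\le s)\le(Ds)^k$. For $j<k$ we have $|\nabla\varphi_j|\le2/(Da_k)$, so $\mathbb E|\nabla\varphi_j|^p\le2^pk/(k-p)$. Moreover, $\mathbb E|\nabla\varphi_k|^p\le D^k(2r)^{k-p}$. Choose $r$ so small that this is at most $1$ and $\mathbb P(a_k<2r)\le1/4$. Then $L_p\le C(k,p)$.

For a fixed prototype $y$, Hoeffding's inequality shows that $X_iy_i\le0$ for at least $D/4$ indices, except with probability $e^{-D/8}$. So with probability at least $1/2$, this holds for all $N$ prototypes and $a_k(X)\ge2r$. On this event, consider a path from $X$ to a prototype $y$.

If the path meets $\{a_k\le r\}$, then $\varphi_k$ changes along it by at least $1/2$.

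Otherwise let $\sigma(x)$ be the vector $x/a_k(x)$ with its coordinates clipped to $[-1,1]$. This is the standard retraction onto a skeleton of the cube. Taking absolute values and sorting is a finite composition of folds, and it maps $\sigma$ to $(D\varphi_1,\dots,D\varphi_{k-1},1,\dots,1)$. Fewer than $k$ coordinates of $\sigma(X)$ differ from $\pm1$. Hence the $\ell_1$-length of $\varphi$ along the path is at least
$$\frac{|\sigma(X)-\sigma(y)|_1}{D}\ge\frac{D/4-k}{D}\ge\frac18.$$
In both cases the Euclidean length is at least $1/(8\sqrt k)$, which proves the claim. ∎

### 5.4 Straight Lines

The minimization over paths is essential. Take $\varphi(x)=|x|$ with $D\ge2$. Then $d(x,x')\le\frac2{\sqrt3}\big||x|-|x'|\big|$, so the Fisher geometry is one-dimensional. The straight segment, however, has Fisher length at least $|x|+|x'|-|x+x'|$. For independent Gaussian points this exceeds $\sqrt D/2$, except with probability $e^{-\Omega(D)}$. With finely resolved straight-line distances, as in [3, 1], even exponentially many sample points remain far apart.

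## 6 Conclusion

The geometry that a Lipschitz classifier induces on Gaussian-generated data has a dimension-free description, although it records how the decision regions are connected. The price of recording this is that the error decays like $(\log N)^{-1/2}$ rather than like a power of $N$.

These are existence results. They do not provide an efficient algorithm for shortest paths, and they do not assert that distances between prototypes can be drawn faithfully in the plane. They also concern $\lambda=0$, since a fixed Euclidean admixture restores the dependence on the dimension.

Three points remain open: the logarithmic factor between Theorem 1(a) and (b) for $K\ge3$, the endpoint $p=K-1$ in Theorem 2, and the optimal exponent in Theorem 3 for $k\ge2$.

## A Appendix: Proofs

Two standard Gaussian vectors are *$r$-correlated* if they are jointly Gaussian with cross-covariance $rI$. Besides the theorems of Brouwer and Morrey, we use the following published results.

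**(W) Waist theorem** [5], [6, Theorem 1.1]. If $m\le n$ and $F:\mathbb R^n\to\mathbb R^m$ is continuous, then some fiber $Z$ satisfies $\mathbb P(\operatorname{dist}(G,Z)\le s)\ge\mathbb P(|G^{(m)}|\le s)$ for all $s>0$. Here $G^{(m)}$ is standard Gaussian in $\mathbb R^m$.

**(R) Reverse hypercontractivity** [15]. If $G_1,G_2$ are $r$-correlated with $|r|\le1/2$, then $\mathbb P(G_1\in S_1,G_2\in S_2)\ge\mathbb P(G_1\in S_1)^2\,\mathbb P(G_2\in S_2)^2$ for all Borel sets $S_1,S_2$. Negative $r$ reduces to positive $r$ by negating $G_2$ and $S_2$.

**(P) Gaussian Poincaré inequality.** A 1-Lipschitz function of $G$ has variance at most $1$.

We also write $d$ for the pseudometric $d(g(\cdot),g(\cdot))$ on $\mathbb R^n$. It is continuous and is bounded by the length of $h\circ g$ along any connecting path. Prototypes in $\mathbb R^n$ give prototypes in $\mathbb R^D$ by applying $g$.

### A.1 Lipschitz classifiers

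**Lemma 1.** *Let $B$ be a closed Euclidean ball, $\varphi:B\to\mathbb R^k$ continuous and $\delta>0$. There are a finite simplicial complex $Y$ of dimension at most $k$ and a continuous map $F:B\to Y$ with the following property. For each vertex $v$, the preimage of the closed star of $v$ lies in a compact connected set $C_v\subset B$ with $\operatorname{diam}\varphi(C_v)\le\delta$. If $\varphi$ is the restriction of a regular classifier, each $C_v$ can also be given $d$-diameter at most $\delta$.*

*Proof.* Cover $\mathbb R^k$ by open sets of diameter at most $\delta/3$, with no point in more than $k+1$ of them. The connected components of their preimages form an open cover of $B$ with the same multiplicity bound. Take a finite subcover $(U_v)$. Let $Y$ be its nerve, and let $F$ be given by a subordinate partition of unity. Let $C_v$ be the closure of the union of all $U_w$ that meet $U_v$. This proves the first claim.

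For the second claim, suppose there were compact connected sets in $B$ of $d$-diameter above $\delta$ whose images under $f$ have diameters tending to zero. A subsequence converges in the Hausdorff metric. The limit is connected, $f$ is constant on it, and its $d$-diameter is at least $\delta$. By regularity its points are joined by paths inside a level set, so its $d$-diameter is zero, a contradiction. It therefore suffices to apply the first claim with a smaller $\delta$. ∎

The next lemma carries out steps 3 and 4 of Section 3.1.

**Lemma 2.** *Let $d$ be a continuous pseudometric on $\mathbb R^n$, let $\ell\ge2$ be a power of two, and let $U,U'$ be $(1-1/\ell)$-correlated. Let $a,\varepsilon,q>0$. Suppose that every finite nonempty $P$ with $\mathbb E\,d(G,P)>a$ satisfies*
$$\mathbb P\Big(d(U,P)>\varepsilon,\ d(U',P)>\varepsilon,\ d(U,U')\le\frac{\varepsilon}{4\ell}\Big)\ge q.\tag{1}$$
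*Then some $P$ with $|P|\le1+q^{-4\ell}$ has $\mathbb E\,d(G,P)\le a$.*

*Proof.* Fix $P$ satisfying (1). Call a pair *$\sigma$-close* if its points have distance at most $\sigma$ from each other and more than $\varepsilon$ from $P$. Let $q(\rho,\sigma)$ be the probability that a $\rho$-correlated pair is $\sigma$-close.

Let $G_1,G_2$ be $r$-correlated and independent of $G$, and put $U_i=\rho G+\sqrt{1-\rho^2}\,G_i$. Then $U_1,U_2$ have correlation $\rho^2+r(1-\rho^2)$. If both pairs $(G,U_i)$ are $\sigma$-close, then $(U_1,U_2)$ is $2\sigma$-close. Given $G$, these two conditions require $G_1$ and $G_2$ to lie in one and the same set, whose Gaussian measure has mean $q(\rho,\sigma)$.

For $r=0$, Jensen's inequality gives
$$q(\rho^2,2\sigma)\ge q(\rho,\sigma)^2.\tag{2}$$
If $\rho^2\le1/3$, we may take $r=-\rho^2/(1-\rho^2)\in[-1/2,0]$. Then (R) and Jensen's inequality give
$$q(0,2\sigma)\ge q(\rho,\sigma)^4.\tag{3}$$
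Starting from (1), apply (2) exactly $\log_2\ell$ times. The correlation becomes $(1-1/\ell)^\ell\le1/e$, so (3) yields $q(0,\varepsilon/2)\ge q^{4\ell}$. By Fubini's theorem, some $x$ satisfies
$$d(x,P)>\varepsilon\qquad\text{and}\qquad\mathbb P(d(G,x)\le\varepsilon/2)\ge q^{4\ell}.$$

Start with $P=\{0\}$ and add such points as long as $\mathbb E\,d(G,P)>a$. The balls of radius $\varepsilon/2$ around the added points are disjoint. Hence at most $q^{-4\ell}$ points are added. ∎

**Proof of Theorem 1(a).** Rescale $d$ so that $L=1$, and put $m=2k+1$. Adding unused coordinates, we may assume $n\ge m$. We may also assume that $g$ is bounded. Indeed, replacing $g$ by $g\circ\Pi$, where $\Pi$ is the nearest-point projection onto a large ball, does not increase $L$ and changes $e_N$ by at most $\mathbb E|G-\Pi G|$.

A finite complex of dimension at most $k$ embeds in $\mathbb R^m$, by placing its vertices on the moment curve. So for every $\delta>0$, Lemma 1 provides a continuous map $F\circ g:\mathbb R^n\to\mathbb R^m$ whose fibers have $d$-diameter at most $\delta$. Applying (W) and letting $\delta\to0$ gives
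$$e_1\le\sqrt m.\tag{4}$$

Let $\ell\ge2$ be a power of two and set
$$t=\ell^{-1/2},\qquad\varepsilon=t\sqrt m,\qquad\eta=\frac1{12\ell},\qquad\delta=\eta\varepsilon.$$
We verify the hypothesis of Lemma 2 with $a=4\varepsilon$. Suppose that $u=d(\cdot,P)$ has $\mathbb Eu(G)>4\varepsilon$. Write
$$x_w(z)=\sqrt{1-t^2}\,w+tz,\qquad \bar u(w)=\mathbb E\,u(x_w(G)).$$
For independent standard Gaussian $W,G,G'$, the vectors $U=x_W(G)$ and $U'=x_W(G')$ are $(1-1/\ell)$-correlated. The function $\bar u$ is 1-Lipschitz and has mean above $4\varepsilon$. By (P) and Cantelli's inequality,
$$\mathbb P(\bar u(W)>3\varepsilon)\ge\frac{\varepsilon^2}{1+\varepsilon^2}=\frac m{m+\ell}\ge\frac1\ell.$$

Fix $w$ with $\bar u(w)>3\varepsilon$, and let $Z$ be the fiber that (W) provides for $F\circ g\circ x_w$. For all $z,z'$,
$$d(x_w(z),x_w(z'))\le t\operatorname{dist}(z,Z)+\delta+t\operatorname{dist}(z',Z).\tag{5}$$
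Let $S=\{z:\operatorname{dist}(z,Z)\le\eta\sqrt m\}$. The ball of radius $\eta\sqrt m$ in $\mathbb R^m$ contains $[-\eta,\eta]^m$, so (W) gives $\mathbb P(G\in S)\ge(\eta/3)^m$. It also gives $\mathbb E\operatorname{dist}(G,Z)\le\sqrt m$.

For $z\in S$, averaging (5) over Gaussian $z'$ shows that
$$u(x_w(z))\ge\bar u(w)-2\eta\varepsilon-\varepsilon>\varepsilon.$$
For $z,z'\in S$, the right side of (5) is at most $3\eta\varepsilon=\varepsilon/(4\ell)$. The probability in (1) is therefore at least $\ell^{-1}(36\ell)^{-2m}\ge(36\ell)^{-7k}$. Lemma 2 yields
$$e_N\le4\sqrt{m/\ell}\le7\sqrt{k/\ell}\qquad\text{whenever }N\ge(36\ell)^{29k\ell}.\tag{6}$$

Put $s=k^{-1}\log N$. If $s<58\log72$, the claim follows from (4). Otherwise choose the largest power of two $\ell$ with $29\ell\log(36\ell)\le s$. Then $\ell\ge s/(58\log(72s))$, and (6) gives $e_N\le C\sqrt{k\log(2+s)/(1+s)}$, as claimed. ∎

### A.2 Moment assumptions

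Let $\Delta=\{\theta\in[0,1]^{k+1}:\sum_{j=0}^k\theta_j=1\}$. A *random simplex* consists of independent random vectors $\xi_0,\dots,\xi_k$ and a Borel map $T(\xi,\theta)\in\mathbb R^n$ that is continuous in $\theta\in\Delta$ and does not depend on $\xi_j$ when $\theta_j=0$. It *hits* a set if its image meets that set.

In Lemmas 3, 5 and 6, $F:\mathbb R^n\to Y$ is a continuous map to a finite complex of dimension at most $k$, and $Z_v$ is the preimage of the closed star of the vertex $v$.

**Lemma 3.** *For every random simplex, some $Z_v$ is hit with probability at least $c_k$, where $c_k>0$ depends only on $k$.*

*Proof.* Put $M=(k+1)^{k+2}$ and $c_k=M^{-(k+1)}$. Suppose that every $Z_v$ is hit with probability below $c_k$.

We label each simplex $\sigma$ of $Y$ with a value of $\xi_{\dim\sigma}$. Consider a chain $\mathfrak c=(\sigma_0\subsetneq\dots\subsetneq\sigma_i)$ and a vertex $v\in\sigma_0$. Let $H(v,\mathfrak c)$ be the probability of hitting $Z_v$ when the variables belonging to the chain are fixed at their labels. We require
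$$H(v,\mathfrak c)<M^{i+1}c_k.\tag{7}$$

Choose the labels in order of increasing dimension. At most $M$ pairs $(v,\mathfrak c)$ have a chain ending in a given $\sigma$. For a random label of $\sigma$, each $H(v,\mathfrak c)$ has mean below $M^ic_k$, by (7) for the shortened chain or, if $i=0$, by assumption. By Markov's inequality, each requirement fails with probability below $1/M$. So a suitable label exists.

Define $s:Y\to\mathbb R^n$ on the barycentric subdivision. A point with weights $\theta_{\dim\sigma}$ on the barycenters of a chain is sent to $T(\xi,\theta)$, where $\xi$ consists of the labels of that chain. The remaining weights are zero, so the remaining variables are irrelevant. Thus $s$ is well defined and continuous, with compact image.

By Brouwer's theorem there is $x=s(F(x))$. Let $\mathfrak c$ be a chain whose cell contains $F(x)$, and let $v\in\sigma_0$. Then $x\in Z_v$, and $x$ lies on the random simplex whenever the labels of $\mathfrak c$ are fixed. Hence $H(v,\mathfrak c)=1$, contradicting (7). ∎

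The next lemma combines Morrey's inequality with the Gaussian interpolation argument of Maurey and Pisier [16].

**Lemma 4.** *Let $\Theta$ be $\Delta$ or $[0,1]^k$, and let $a$ be a smooth map from $\Theta$ to a Euclidean unit sphere with $\|\nabla a\|\le\tau$. Put $T(\theta)=\Gamma a(\theta)\in\mathbb R^n$, where $\Gamma$ is a standard Gaussian matrix. Let $\psi$ be a locally Lipschitz map on $\mathbb R^n$ with $\mathbb E\|\nabla\psi(G)\|_F^p\le1$ for some $p>k$. Let $d$ be a pseudometric bounded by the length of $\psi$ along any connecting path. Then the least $H$ with*
$$d(T(\theta),T(\theta'))\le H\,|\theta-\theta'|_\infty^{1-k/p}\qquad(\theta,\theta'\in\Theta)$$
*satisfies $\|H\|_p\le C(k,p)\,\tau$.*

*Proof.* Each directional derivative of $a$ is orthogonal to $a$. The corresponding derivative of $T(\theta)$ is therefore independent of the standard Gaussian vector $T(\theta)$. By Fubini's theorem, almost surely $\psi$ is differentiable at $T(\theta)$ for almost every $\theta$. Since $\mathbb E|AG|^p\le C(p)\|A\|_F^p$ for every matrix $A$, we obtain
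$$\mathbb E\int_\Theta\|\nabla(\psi\circ T)\|_F^p\le C(k,p)\,\tau^p.$$
For each $y$, the function $\theta\mapsto d(T(\theta),y)$ is Lipschitz, and its partial derivatives are almost everywhere bounded in norm by those of $\psi\circ T$. Apply Morrey's inequality to this function and take $y=T(\theta')$. ∎

**Proof of Theorem 2(a).** Rescale so that $L_p=1$. Constants below depend only on $k$ and $p$, and $p'=p/(p-1)$. Let $\ell$ be a large power of two and $t=\ell^{-1/2}$. For independent standard Gaussian vectors, put
$$T(\theta)=\sqrt{1-t^2}\,W+\frac t{|\theta|}\sum_{j=0}^k\theta_jG_j.$$
Lemma 4 with $\psi=h\circ g$ gives $\|H\|_p\le C_1t$. The same estimate with $t=1$ gives $\|d(G_0,G_1)\|_p\le C_1$. In particular $e_1\le C_1$, and every $u=d(\cdot,P)$ satisfies $\|u(G)\|_p\le\mu+C_1$, where $\mu=\mathbb Eu(G)<\infty$.

Let $U,U'$ be the first two vertices of $T$. Given $W$, they are independent, and every $T(\theta)$ has the same law as $U$. Put
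$$\bar u(w)=\mathbb E[u(U)\mid W=w],\qquad b(w)=\mathbb E[H\mid W=w],\qquad c=c_k/2,\qquad\delta=\frac t{16\ell}.$$

*Step 1: a heavy ball in each cloud.* Condition on $W=w$, so that $T$ is a random simplex with $\xi_j=G_j$. Choose a ball $B$ that contains $g(T(\Delta))$ with probability at least $1-c$. Apply Lemma 3 to $F\circ\Pi\circ g$, with $F$ from Lemma 1 and $\Pi$ the projection onto $B$. We obtain a point $y$ such that, with probability at least $c$, some $\theta^*$ has $d(T(\theta^*),y)\le\delta$.

We have $\mathbb E|u(U)-\bar u|\le\mathbb E\,d(U,U')\le b$. By Markov's inequality, with probability at least $c/2$ such a $\theta^*$ exists and, in addition, $H\le4b/c$ and $u(U)\ge\bar u-4b/c$. On this event $u\ge\bar u-8b/c$ on all of $T(\Delta)$.

For $0<\kappa\le1$, the set $(1-\kappa)\theta^*+\kappa\Delta$ has relative volume $\kappa^k$. Averaging over $\theta$ gives
$$\mathbb P\Big(u(U)\ge\bar u-\frac{8b}c,\ \ d(U,y)\le\delta+\frac{4b}c\,\kappa^{1-k/p}\ \Big|\ W=w\Big)\ge\frac c2\,\kappa^k.\tag{8}$$

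*Step 2: enough clouds are uncovered.* Suppose that $\mu>\Lambda t$, where $\Lambda=2(1+8C_1/c)$. Let $A$ be the event $\bar u(W)-8b(W)/c>t$. By Hölder's inequality,
$$\frac\mu2\le\mathbb E\Big[\bar u-\frac{8b}c-t\Big]\le\mathbb E[\bar u\,1_A]\le(\mu+C_1)\,\mathbb P(A)^{1/p'}.$$
Thus $\mathbb P(A)\ge c_2t^{p'}$. On the other hand, $\mathbb P(b>t^{-p'})\le C_1t^{1+p'}$. For large $\ell$, both $A$ and $b\le t^{-p'}$ therefore hold with probability at least $c_2t^{p'}/2$.

*Step 3: covering.* Define $\kappa$ by $4t^{-p'}\kappa^{1-k/p}/c=\delta$, so that $\kappa\le1$ is a constant times a power of $t$. For the values of $W$ found in Step 2, the event in (8) implies $u(U)>t$ and $d(U,y)\le2\delta$. Applying this to $U$ and $U'$ proves (1) with $\varepsilon=t$ and
$$q=\tfrac12c_2t^{p'}\big(c\kappa^k/2\big)^2\ge\ell^{-C}.$$
Lemma 2 gives $e_N\le\Lambda/\sqrt\ell$ for $N\ge\ell^{C'\ell}$. This proves the claim for large $N$. For the remaining $N$ it follows from $e_1\le C_1$. ∎

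### A.3 Connected fibers

We first localize Lemma 3 to an arbitrary event. The proof uses dependent random choice [17] on a barycentric subdivision, in the spirit of [18]. In this subsection, constants depend only on $k$.

**Lemma 5.** *Let $T$ be a random simplex, and let $A$ be an event of probability $\alpha>0$ determined by $\xi_0,\dots,\xi_k$. Then some $v$ satisfies $\mathbb P(A,\ T\text{ hits }Z_v)\ge(\alpha/2)^{C}$.*

*Proof.* Let $\Omega_j$ be the value space of $\xi_j$ with its law, and write $|\cdot|$ for product measures. Put
$$E=2^{k+1},\qquad\beta_0=2^{-k}\alpha,\qquad\beta_j=\frac{c_k\,\beta_{j-1}^{E+1}}{4E}.$$

*Step 1: choosing sections.* We construct sets $A_j\subset\Omega_0\times\dots\times\Omega_j$ with $|A_j|\ge2^{j-k}\alpha$, descending from $A_k=A$.

A *$j$-shell* assigns a label in $\Omega_{i}$ to each subset of size $i+1$ of a fixed $(j+1)$-element set, for all $0\le i<j$. Each maximal chain of these subsets yields a point of $\Omega_0\times\dots\times\Omega_{j-1}$. An element $\omega\in\Omega_j$ *extends* the shell if it completes all these points to elements of $A_j$. The shell is *poor* if its extensions have measure below $\beta_j$.

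Let $A_j^\omega$ be the section of $A_j$ at $\omega$, and let $\nu(\omega)$ be the measure of the poor shells extended by $\omega$. Then $\mathbb E|A_j^\omega|=|A_j|$ and $\mathbb E\nu(\omega)\le\beta_j$. Hence some $\omega$ satisfies
$$|A_j^\omega|-\frac{|A_j|}{2\beta_j}\,\nu(\omega)\ge\frac{|A_j|}2.$$
Set $A_{j-1}=A_j^\omega$. It has the required measure. Moreover, the poor $j$-shells all of whose maximal chains lie in $A_{j-1}$ have measure
$$\nu(\omega)\le2\beta_j/|A_j|\le2\beta_j/\beta_{j-1}.\tag{9}$$

*Step 2: labeling.* Label the nonempty subsets $S\subset\{0,\dots,k\}$ in order of increasing size, using an independent uniform seed for each $S$. Draw the labels of singletons from $\Omega_0$ conditioned on $A_0$. If $S$ has $j+1\ge2$ elements, its proper subsets carry a $j$-shell. If this shell is not poor, draw the label of $S$ from $\Omega_j$ conditioned on extending it. Otherwise say that $S$ *fails*, and draw its label without conditioning.

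Given the earlier labels, each label in $\Omega_j$ has density at most $1/\beta_j$. If $S$ fails and none of its proper subsets does, then its shell is counted in (9). This has probability at most $\beta_{j-1}^{-E}\cdot2\beta_j/\beta_{j-1}=c_k/(2E)$. So with probability at least $1-c_k/2$ no set fails, and the labels of all $(k+1)!$ maximal chains lie in $A$.

*Step 3: applying Lemma 3.* On each cell of the barycentric subdivision of $\Delta$, use $T$ with the labels of the corresponding chain. The pieces agree on common faces and define a map $T'$. On the facet $\theta_i=0$, it depends only on seeds of sets not containing $i$. Grouping the seeds by $\max S$ therefore makes $T'$ a random simplex.

By Lemma 3, for some $v$, with probability at least $c_k/2$ no set fails and $T'$ hits $Z_v$. So for some fixed chain, with probability at least $c_k/(2(k+1)!)$, its labels lie in $A$ and its cell hits $Z_v$. These labels have joint density at most $\beta_k^{-(k+1)}$. Consequently,
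$$\mathbb P(A,\ T\text{ hits }Z_v)\ge\frac{c_k\,\beta_k^{k+1}}{2(k+1)!}\ge(\alpha/2)^C.\qquad∎$$

Given paths $a_1,\dots,a_k$ on Euclidean unit spheres, the associated *Gaussian cube* is
$$Q(s)=\Gamma\big(a_1(s_1)\otimes\dots\otimes a_k(s_k)\big)\in\mathbb R^n,\qquad s\in[0,1]^k,$$
where $\Gamma$ is a standard Gaussian matrix. For a power of two $\ell\ge2$, let $Q_\ell$ be the cube in which every path is $s\mapsto(\cos ts,\sin ts)$, with $t=\arccos(1-1/\ell)\le2/\sqrt\ell$.

**Lemma 6.** *For $0<\alpha<1$, there are at most $(2/\alpha)^{C\ell^k}$ sets $Z_v$ whose union is missed by $Q_\ell$ with probability at most $\alpha$.*

*Proof.* Let $A$ be an event of probability at least $\alpha$ for the matrix of $Q_\ell$. We build a larger Gaussian cube tiled by copies of $Q_\ell$, and call it *good* if the matrices of all tiles lie in $A$.

To *double* a cube in direction $i$, let $e$ be the endpoint of $a_i$ and write its ambient space as $\mathbb Re\oplus V$. Embed this space in $\mathbb Re\oplus V\oplus V$ by the two isometries
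$$(\lambda,z)\mapsto(\lambda,z,0),\qquad(\lambda,z)\mapsto(\lambda,rz,\sqrt{1-r^2}\,z).$$
Replace $a_i$ by its first image followed by its reversed second image. The inner product $\rho$ of the two ends becomes $\rho^2+r(1-\rho^2)$.

The new cube consists of two copies of the old one. Their matrices agree on tensors with $i$-th factor $e$. On the orthogonal complement they are $r$-correlated and independent of the shared part. Condition on the shared part and argue as for (2) and (3). The new probability of being good is at least the square of the old one if $r=0$, and at least its fourth power if $|r|\le1/2$.

As in Lemma 2, double $\log_2\ell$ times with $r=0$ and once more to make the ends orthogonal. Do this in each direction. The resulting cube has $(2\ell)^k$ tiles and is good with probability at least $\alpha^{(4\ell)^k}$.

This cube is a random simplex under the parametrization $s_j=\theta_j/\max_{0\le i\le k}\theta_i$. To check this, choose in each factor an orthonormal basis $e_0,e_1,\dots$ such that the path runs from $e_0$ to $e_1$. The columns of $\Gamma$ are then indexed by words of length $k$. Let $\xi_0$ be the column of the word $0\cdots0$. For $j\ge1$, let $\xi_j$ collect the columns whose first nonzero letter is in position $j$. If $\theta_j=0$ with $j\ge1$, then $s_j=0$ and $\xi_j$ does not contribute. If $\theta_0=0$, then some $s_j=1$ and $\xi_0$ does not contribute.

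Apply Lemma 5 to the event that the cube is good, and take a union bound over its tiles. For some $v$,
$$\mathbb P(A,\ Q_\ell\text{ hits }Z_v)\ge(2\ell)^{-k}\big(\alpha^{(4\ell)^k}/2\big)^{C}\ge(\alpha/2)^{C'\ell^k}.$$
Now select sets greedily, with $A$ the event that $Q_\ell$ misses all sets selected so far. As long as $\mathbb P(A)\ge\alpha$, each step lowers $\mathbb P(A)$ by at least $(\alpha/2)^{C'\ell^k}$. ∎

**Proof of Theorem 3.** Choose a ball $B$ whose projection $\Pi$ satisfies $\mathbb E|G-\Pi G|\le\varepsilon/2$. For $\delta>0$, take $F$ and $C_v$ from Lemma 1, and define the sets $Z_v$ by the map $F\circ\Pi$.

Let $\ell=4^I$ be large. For $i=0,\dots,I-1$, apply Lemma 6 with $\ell_i=4^{-i}\ell$ and $\alpha_i=8^{-i-1}$. The total number of selected sets is at most
$$\sum_{i<I}(16\cdot8^i)^{C4^{-ik}\ell^k}\le\exp(C'\ell^k).$$
Let $u$ be the Euclidean distance to their union.

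Apply Lemma 4 with $\psi=u$, $d(x,y)=|u(x)-u(y)|$ and $p=k+2$. The oscillation of $u$ on $Q_{\ell_i}$ has $p$-norm at most $C2^i/\sqrt\ell$. If the cube hits the union, this oscillation bounds $u$ at the standard Gaussian point $Q_{\ell_i}(0)$. Hence
$$\mathbb P\big(u(G)>4^i/\sqrt\ell\big)\le\alpha_i+C2^{-ip}\le C8^{-i}\qquad(0\le i<I).$$
Summing over $i$ gives $\mathbb E\min(u(G),\sqrt\ell)\le C/\sqrt\ell$. For large $\ell$ this implies $\mathbb P(u(G)>1)\le1/2$, and then (P) gives $\mathbb Eu(G)^2\le7$. The part of $u$ above $\sqrt\ell$ therefore has mean at most $7/\sqrt\ell$. So $\mathbb Eu(G)\le\varepsilon/2$ for some $\ell\le C/\varepsilon^2$.

Since $\Pi$ is 1-Lipschitz and $\Pi(Z_v)\subset C_v$, the distance from $x$ to the union of the selected $C_v$ is at most $|x-\Pi x|+u(x)$. Its mean is at most $\varepsilon$.

The bound on the number of sets does not depend on $\delta$. Let $\delta\to0$ along a subsequence on which their number is constant and each set converges in the Hausdorff metric. The limits are compact and connected, and $\varphi$ is constant on each of them. The distance functions converge uniformly, so the bound on the mean persists. ∎

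**Proof of Theorem 1(c).** Apply Theorem 3 to $f\circ g$ with $k=1$. By regularity, each $g(C_i)$ has Fisher diameter zero. Choosing one prototype from each gives $e_N\le L\varepsilon$ whenever $0<\varepsilon\le1$ and $N\ge\exp(C/\varepsilon^2)$. For bounded $N$, use (4). ∎
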